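# A Short Proof of the Error Bound for Generative Semi-Supervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the total variation bound of Wang, Song, Shen, Lin and Huang for generative semi-supervised classification. The loss on the unlabeled sample is nonnegative, so it can be discarded at the estimator and evaluated at one fixed pair of networks. A variance calculation then replaces all uniform convergence arguments for that sample. The two labeled losses are handled together by one offset inequality, which we prove directly. The resulting bound is stronger than the original: it has no logarithmic factors, and the unlabeled sample size $N$ enters only through $1/N$. The same argument bounds the error of the estimated class probabilities under one condition fewer.

*Keywords:* Conditional generator, error analysis, offset inequality, ReLU networks, semi-supervised learning.

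## 1 Introduction

Many semi-supervised estimators minimize a loss on labeled data plus a penalty on unlabeled data. When the loss is adversarial and the penalty couples two neural networks, a term-by-term analysis has to control several empirical processes. It is useful to know which of these the convergence rate actually depends on.

Zhou et al. (2022) estimated a conditional generator through the variational form of the Kullback–Leibler divergence (Nguyen et al., 2010) and proved consistency. Wang et al. (2023) coupled such a generator to a classifier on unlabeled data, calling the method generative semi-supervised classification (GSSC). Their Theorem 1 gives a rate in total variation. Its proof, as outlined in their Section 4.3, splits the error into two approximation terms $\Delta_1,\Delta_6$ and four uniform deviations $\Delta_2,\dots,\Delta_5$. Our comparisons refer to that outline, and we know of no other proof. Recent analyses of semi-supervised generation, such as Chong and Feng (2026) and Su et al. (2026), concern different estimators.

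In this paper, we prove the theorem with a single empirical process. The individual devices are known. Discarding a nonnegative penalty is standard in penalized estimation (van de Geer, 2000). Our stochastic lemma is a version of the offset method of Liang et al. (2015), which has antecedents in Lee et al. (1996). Belomestny et al. (2021) exploited the curvature of an adversarial loss to obtain fast rates. Approximating a decision rule by a steep ramp under a margin condition follows Kim et al. (2021).

The argument differs from the original in three ways.

1. No uniform bound is needed on the unlabeled sample. This eliminates $\Delta_4$ and $\Delta_5$, which involve noise-averaged generators and a double empirical average.

2. One inequality replaces $\Delta_2$ and $\Delta_3$. It costs entropy divided by the labeled sample size, rather than the square root of that ratio. A crude count at one scale therefore suffices, and logarithms need not be tracked.

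3. The approximating generator is tested only against bounded discriminators. We need only the probability that it differs from the true generator, and not the Kullback–Leibler divergence contained in $\Delta_6$.

Like Wang et al. (2023), we quote general results on network approximation and pseudo-dimension. We use none of their lemmas.

Section 2 defines the estimator. Section 3 states the bounds and the three lemmas behind them, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Generative semi-supervised classification

Let $X\in\mathcal X\subset[0,1]^d$, and let $Y$ take values in the set $\mathcal Y=\{e_1,\dots,e_K\}$ of standard basis vectors of $\mathbb R^K$. Put $S^\star(x)=\mathbb E(Y\mid X=x)$. The noise $\eta\in\mathcal E\subset[0,1]^m$ is independent of $(X,Y)$. We have three mutually independent i.i.d. samples: labeled pairs $\{(X_i,Y_i)\}_{i=1}^n$, unlabeled predictors $\{X_i\}_{i=n+1}^{n+N}$, and noise vectors $\{\eta_i\}_{i=1}^{n+N}$.

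Write $P$ for expectation over $Z=(X,Y,\eta)$, and $P_n$ for the average over $Z_i=(X_i,Y_i,\eta_i)$, $i\le n$.

### 2.1 Empirical objective function

For a classifier $S$, a generator $G$ and a discriminator $D$, set

$$
\begin{aligned}
\widehat L_{\rm CE}(S)&=-\frac1n\sum_{i=1}^nY_i^\top\log S(X_i),\\
\widehat L_{\rm KL}(G,D)&=\frac1n\sum_{i=1}^n\big\{D(X_i,G(\eta_i,X_i))-e^{D(X_i,Y_i)}\big\},\\
\widehat L_X(G,S)&=\frac1N\sum_{i=n+1}^{n+N}\Big\|\frac1N\sum_{j=n+1}^{n+N}G(\eta_j,X_i)-S(X_i)\Big\|_2^2 .
\end{aligned}
$$

The GSSC estimator $(\hat G,\hat S)$ is a measurable minimizer over $\mathcal G\times\mathcal S$ of

$$
\lambda_\ell\Big\{\widehat L_{\rm CE}(S)+\sup_{D\in\mathcal D}\widehat L_{\rm KL}(G,D)\Big\}+\lambda_u\widehat L_X(G,S).
$$

On $\mathcal X\times\mathcal Y$, the density ratio $p_{X,G(\eta,X)}/p_{X,Y}$ equals

$$
w_G(x,y)=\frac{\mathbb P\{G(\eta,x)=y\}}{y^\top S^\star(x)}.
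$$

The error of a generator is therefore $\|p_{X,G(\eta,X)}-p_{X,Y}\|_{L_1}=P|w_G-1|$.

### 2.2 ReLU feedforward neural networks

Let $\sigma(t)=\max(t,0)$. A network class consists of all ReLU networks obeying given upper bounds on width, depth (the number of hidden layers) and sup norm. Weights are unrestricted, and layers may be fully connected.

The class $\mathcal D$ consists of networks $\mathbb R^{d+K}\to\mathbb R$. The class $\mathcal S$ consists of the maps $\mathrm{Softmax}(f_1,\dots,f_K)$ whose logits $f_k$ are networks and whose coordinates are all at least $c_0>0$ on $\mathcal X$.

Wang et al. (2023) describe generators both as ReLU networks and as maps into $\mathcal Y$. On a connected domain only constants are both, so an interpretation is needed. Our proof covers each of the two natural ones:

- $\mathcal G$ is a class of networks $g:\mathbb R^{m+d}\to\mathbb R^K$;
- $\mathcal G$ consists of the maps $\mathrm{Onehot}\circ g$ for these networks.

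Here $\mathrm{Onehot}(v)=e_k$, where $k$ is the first index maximizing $v_k$. We write $\mathrm{gap}(v)$ for the difference between the two largest coordinates of $v$.

## 3 Theoretical results

### 3.1 Non-asymptotic error bounds

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. On the unit cube, the Hölder ball of smoothness $\beta$ and radius $B$ consists of the functions whose derivatives up to order $\lfloor\beta\rfloor$ are bounded by $B$, with those of order $\lfloor\beta\rfloor$ being $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B$. For a subset $\mathcal Z$ of the cube, $C^\beta(\mathcal Z,B)$ denotes their restrictions to $\mathcal Z$. Fix $\beta_D,B_D>0$, and let

$$
\mathcal V=\{u:\mathcal X\times\mathcal Y\to\mathbb R\ :\ u(\cdot,y)\in C^{\beta_D}(\mathcal X,B_D)\text{ for every }y\}.
$$

The conditions are those of Wang et al. (2023).

**(C1)** Every coordinate of $S^\star$ is at least $c_1>0$ on $\mathcal X$.

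**(C2)** Every coordinate of $S^\star$ lies in $C^{\beta_S}(\mathcal X,B_S)$.

**(C3)** We have $(X,G^\star(\eta,X))\sim(X,Y)$ for a generator $G^\star=\mathrm{Onehot}\circ h^\star$ with each $h_k^\star\in C^{\beta_h}(\mathcal E\times\mathcal X,B_h)$. For some $c_2<\infty$ and $r\in(0,\infty]$,
$$
\mathbb P\{\mathrm{gap}(h^\star(\eta,X))\le t\}\le c_2t^r\qquad\text{for all }t>0.
$$

**(C4)** $\log w_G\in\mathcal V$ for every $G\in\mathcal G$.

The small truncation level $c_0$ is understood to satisfy $c_0\le c_1$, so that it does not exclude $S^\star$.

Put $\gamma_D=\beta_D/d$, $\gamma_G=\beta_h/(m+d)$, $\gamma_S=\beta_S/d$ and $U_\gamma=n^{1/\{2(2\gamma+1)\}}$. Define

$$
\begin{aligned}
\mathcal W(\beta,s,U)&=38(\lfloor\beta\rfloor+1)^23^ss^{\lfloor\beta\rfloor+1}\lceil U\rceil\lceil\log_2(8U)\rceil,\\
\mathcal H(\beta,s,M)&=21(\lfloor\beta\rfloor+1)^2\lceil M\rceil\lceil\log_2(8M)\rceil+2s .
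\end{aligned}
$$

We also keep the original architectures.

**(NG)** The generator networks have width $\mathcal W(\beta_h,m+d,U_{r\gamma_G})+4K$, depth $\mathcal H(\beta_h,m+d,\log n)+2\lceil\log_2K\rceil+2$, and bound $1$.

**(ND)** The discriminators have width $2(2\lceil\sqrt K\rceil+1)K+2K\mathcal W(\beta_D,d,U_{\gamma_D})$, depth $\mathcal H(\beta_D,d,\log n)+2\lceil\beta_D/d\rceil+5$, and bound $B_D$.

**(NS)** The logits have width $2\{3^4(\lceil U_{\gamma_S}/\log n\rceil+1)+\mathcal W(\beta_S,d,U_{\gamma_S}/\log n)\}$, depth $\mathcal H(\beta_S,d,\log n)+12\lceil\log n\rceil+19+2d$, and bound $-\log c_0$.

Finally, let

$$
\gamma^*=\max\{\gamma_D^{-1},(r\gamma_G)^{-1},\gamma_S^{-1}\},\qquad
\varepsilon=n^{-1/(2+\gamma^*)},\qquad
\kappa(G)=\inf_{u\in\mathcal V}P|w_G-e^u| .
$$

The quantity $\kappa(G)$ measures the failure of (C4) at $G$, and it vanishes under (C4). Throughout, $C$ denotes a constant independent of $n$ and $N$, and $a\lesssim b$ means $a\le Cb$.

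**Theorem 1.** *Assume (C1)–(C3), (NG), (ND) and (NS). Fix $\lambda_\ell>0$ and $\lambda_u\ge0$. For $n\ge2$ and $N\ge1$,*

$$
\mathbb E\|p_{X,\hat G(\eta,X)}-p_{X,Y}\|_{L_1}^2\lesssim\varepsilon+\frac{\lambda_u}N+\mathbb E\kappa(\hat G),\tag{1}
$$

$$
\mathbb E\big(P\|\hat S-S^\star\|_1\big)^2\lesssim\varepsilon+\frac{\lambda_u}N.\tag{2}
$$

Under (C4), both right sides are at most a constant times $\varepsilon+1/N$. Each of these two terms is at most a constant times the corresponding term below, so the original results follow at once.

**Corollary 1** (Theorems 1 and 2 of Wang et al., 2023). *If (C4) also holds and $n,N\ge2$, the left sides of (1) and (2) are at most*

$$
C\Big[n^{-\frac1{2+\gamma^*}}(\log n)^{\frac52}+N^{-\frac12}(\log N)^{\frac12}\,n^{\frac1{2(2r\gamma_G+1)}\vee\frac1{2(2\gamma_S+1)}}(\log n)^2\Big].
$$

**Remark 1.** Taken literally over all of $\mathcal G$, Condition (C4) fails at the constant generator $G\equiv e_1$, whose density ratio has zeros. Our proof makes no use of this defect. We state (1) with $\kappa$ so that it has content without (C4). The corollary needs (C4) only at $\hat G$, and (2) does not need it at all.

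### 3.2 Error decomposition

Center the two labeled losses by setting

$$
A(G)=1+\sup_{D\in\mathcal D}\widehat L_{\rm KL}(G,D),\qquad
\ell_S(x,y)=\log\frac{y^\top S^\star(x)}{y^\top S(x)} .
$$

Then $P_n\ell_S=\widehat L_{\rm CE}(S)-\widehat L_{\rm CE}(S^\star)$, and $A(G)\ge0$ because $0\in\mathcal D$. Compare the estimator with any $(\bar G,\bar S)\in\mathcal G\times\mathcal S$, and discard $\widehat L_X(\hat G,\hat S)\ge0$. This gives

$$
A(\hat G)+P_n\ell_{\hat S}\ \le\ A(\bar G)+P_n\ell_{\bar S}+\frac{\lambda_u}{\lambda_\ell}\widehat L_X(\bar G,\bar S).\tag{3}
$$

The unlabeled loss now appears only at $(\bar G,\bar S)$. The first lemma supplies a nonrandom choice of this pair, together with the discriminators that we need.

**Lemma 1.** *Under the assumptions of Theorem 1, the following hold for all sufficiently large $n$.*

*(i) Some $\bar G\in\mathcal G$ satisfies $P(\bar G\ne G^\star)\lesssim\varepsilon$.*

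*(ii) Some $\bar S\in\mathcal S$ satisfies $\sup_{x\in\mathcal X}\|\bar S(x)-S^\star(x)\|_\infty\lesssim\varepsilon$.*

*(iii) For each $u\in\mathcal V$, some sequence in $\mathcal D$ converges pointwise to a function $D_u$ that vanishes for $y\notin\mathcal Y$ and satisfies $|D_u-u|\le C\varepsilon$ on $\mathcal X\times\mathcal Y$. The constant does not depend on $u$.*

Our only empirical process is indexed by the following class of functions of $z=(x,y,\eta)$:

$$
\mathcal F=\big\{D(x,G(\eta,x)),\ \ e^{D(x,y)}-1,\ \ \ell_S(x,y)\ :\ D\in\mathcal D,\ G\in\mathcal G,\ S\in\mathcal S\big\}.
$$

**Lemma 2.** *Under the assumptions of Theorem 1, for each fixed $\theta\in(0,1]$, the variable*

$$
R=\sup_{f\in\mathcal F}\big\{|P_nf-Pf|-\theta Pf^2\big\}
$$

*satisfies $\mathbb ER\lesssim\varepsilon$.*

When $\theta$ is small, the curvature of the exponential absorbs the offset $\theta Pf^2$. This gives three inequalities that hold for every sample.

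**Lemma 3.** *Under the assumptions of Theorem 1, there is a constant $\theta\in(0,1]$ such that, for all sufficiently large $n$ and uniformly over $G\in\mathcal G$ and $S\in\mathcal S$,*

$$
\theta\big(P\|S-S^\star\|_1\big)^2\le P_n\ell_S+R,\tag{4}
$$

$$
A(G)\le C\,P(G\ne G^\star)+2R,\tag{5}
$$

$$
\tfrac\theta2\big(P|w_G-1|\big)^2\le A(G)+2R+C\{\varepsilon+\kappa(G)\}.\tag{6}
$$

Inequality (5) controls $A(\bar G)$ on the right of (3). Inequalities (4) and (6) convert the left side of (3) into the two errors in Theorem 1.

## 4 Conclusions

The GSSC error bound requires uniform convergence only on the labeled sample. Under the original conditions, the squared error is of order at most $n^{-1/(2+\gamma^*)}+1/N$, so consistency needs no relation between the growth of $n$ and $N$.

Theorem 1 also applies when $\lambda_u=0$. Thus the bound shows that the unlabeled penalty preserves the rate $\varepsilon$ once $N\gtrsim1/\varepsilon$, but it does not show that the penalty improves that rate. An explanation of the empirical gains reported for GSSC would have to use the term discarded in (3).

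## Appendix: Proofs

We quote three general facts.

**(F1)** (Jiao et al., 2023, Corollary 3.1.) Let $f\in C^\beta([0,1]^s,B)$ and $U,M\ge1$. Some ReLU network of width $\mathcal W(\beta,s,U)$ and depth $\mathcal H(\beta,s,M)$ approximates $f$ uniformly on the cube within $C_{\beta,s}B(UM)^{-2\beta/s}$. The cited statement is for integers $U,M$, but rounding them up changes neither $\mathcal W$ nor $\mathcal H$.

**(F2)** (Bartlett et al., 2019; Sauer, 1972.) As $f$ ranges over a real-valued ReLU architecture with $p\ge2$ parameters and $L$ layers, the sets $\{(z,t):f(z)>t\}$ have VC dimension $V\le CpL\log p$. They cut out at most $(q+1)^V$ subsets of any $q$ points.

**(F3)** (Hanin and Sellke, 2017, Theorem 1.) ReLU networks of width $s+K$ and arbitrary depth are uniformly dense in the continuous maps $[0,1]^s\to\mathbb R^K$. We need this only for the endpoint $r=\infty$.

Clipping an output $v$ to $[a,b]$ means replacing it by $a+\sigma(v-a)-\sigma(v-b)$, which takes one layer of two units. For each finite $\gamma\in\{\gamma_D,r\gamma_G,\gamma_S\}$, the inequality $\gamma\ge1/\gamma^*$ gives

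$$
U_\gamma^{-2\gamma}\le\varepsilon,\qquad U_\gamma\le\sqrt n\,\varepsilon.\tag{7}
$$

The second bound also holds for $U_\infty=1$. All our classes are jointly Borel in their parameters and arguments, so the suprema below are universally measurable.

### A.1 Proof of Theorem 1

Both left sides are at most $4$, so we may assume that $n$ is large. Take $\bar G,\bar S$ from Lemma 1 and $\theta$ from Lemma 3.

The vector inside the $i$th summand of $\widehat L_X(\bar G,\bar S)$ is

$$
\frac1N\sum_j(\bar G-G^\star)(\eta_j,X_i)+\frac1N\sum_j\{G^\star(\eta_j,X_i)-S^\star(X_i)\}+(S^\star-\bar S)(X_i).
$$

By Jensen's inequality, the first term has mean square at most $4K\,P(\bar G\ne G^\star)\lesssim\varepsilon$. Given $X_i$, the second is an average of independent centered one-hot vectors, so its mean square is at most $1/N$. The third is $O(\varepsilon)$. Hence $\mathbb E\widehat L_X(\bar G,\bar S)\lesssim\varepsilon+1/N$.

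Next, $|\ell_{\bar S}|\lesssim\varepsilon$ by Lemma 1(ii), since all the probabilities involved are at least $c_0$. Also $\mathbb EA(\bar G)\lesssim\varepsilon$, by (5) and Lemmas 1(i) and 2. Taking expectations in (3) gives

$$
\mathbb E\big[A(\hat G)+(P_n\ell_{\hat S}+R)\big]\lesssim\varepsilon+\lambda_u/N .
$$

Both summands are nonnegative, the second by (4), so each obeys this bound separately. Now (6) and Lemma 2 give (1), and (4) gives (2). ∎

### A.2 Proof of Lemma 1

*(i)* For $\delta>0$, define $\rho_\delta:\mathbb R^K\to[0,1]^K$ by

$$
\rho_\delta(v)_k=\sigma\Big(1-\delta^{-1}\sum_{j=1}^K\sigma(v_j-v_k)\Big).\tag{8}
$$

This network has width at most $K^2$ and depth two. It equals $\mathrm{Onehot}(v)$ whenever $\mathrm{gap}(v)\ge\delta$.

Suppose that $r<\infty$. Apply (F1) to each $h_k^\star$, with $M=1$ and $U$ the integer part of $U_{r\gamma_G}/K$. In parallel, these networks form a network $g$ of width at most $\mathcal W(\beta_h,m+d,U_{r\gamma_G})$ with

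$$
\|g-h^\star\|_\infty\le\delta:=CU_{r\gamma_G}^{-2\gamma_G}.
$$

For large $n$, the network $\bar G=\rho_\delta\circ g$ satisfies (NG). It equals $G^\star$ wherever $\mathrm{gap}(h^\star)>3\delta$. By (C3) and (7), $P(\bar G\ne G^\star)\le c_2(3\delta)^r\lesssim\varepsilon$.

If $r=\infty$, then $G^\star=\rho_{1/2}\circ h^\star$ almost surely. By (F3), a fixed network of width $m+d+K$ approximates each coordinate of the continuous map $3\rho_{1/2}\circ h^\star-1$ within $1$. Clipping its outputs to $[0,1]$ gives $\bar G=G^\star$ almost surely, and this network satisfies (NG) for large $n$.

Under the second interpretation of $\mathcal G$, use $\mathrm{Onehot}\circ\bar G$, which equals $G^\star$ wherever $\bar G$ does.

*(ii)* If $c_0=1/K$, then $S^\star$ is uniform and zero logits suffice. Otherwise, for $\tau\in[0,1]$, put

$$
S_k^\tau=(1-\tau)S_k^\star+\tau/K\ \ge\ c_0+\tau(1/K-c_0).
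$$

On $[c_0,1]$ the logarithm agrees with a smooth compactly supported function on $\mathbb R$. Hence $\log S_k^\tau\in C^{\beta_S}(\mathcal X,C)$, uniformly in $\tau$. Apply (F1) with $U=U_{\gamma_S}/\log n$ and $M=\log n$, and clip to $[\log c_0,0]$. By (7), we obtain logits satisfying (NS) with $|f_k-\log S_k^\tau|\le C_0\varepsilon$, where $C_0$ does not depend on $\tau$.

Their softmax $\bar S$ is coordinatewise within a factor $e^{2C_0\varepsilon}$ of $S^\tau$. Taking $\tau$ to be a sufficiently large constant multiple of $\varepsilon$ gives both $\bar S_k\ge c_0$ and the required error.

*(iii)* By (F1) and (7), there are networks $f_k$ of width $\mathcal W(\beta_D,d,U_{\gamma_D})$ and depth $\mathcal H(\beta_D,d,1)$ with $|f_k-u(\cdot,e_k)|\le C\varepsilon$. For $q=1,2,\dots$, clip the function

$$
\sum_{k=1}^K\Big\{\sigma\big(f_k(x)-q\|y-e_k\|_1\big)-\sigma\big(-f_k(x)-q\|y-e_k\|_1\big)\Big\}
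$$

to $[-B_D,B_D]$. Each $\|y-e_k\|_1$ is an affine function of the $3K$ units $\sigma(y_j),\sigma(-y_j),\sigma(y_j-1)$, which can be carried alongside the $f_k$. The displayed formula and the clipping add two layers, so (ND) holds.

As $q\to\infty$, the sum tends to $f_k(x)$ if $y=e_k$, and to $0$ if $y\notin\mathcal Y$. Since $|u|\le B_D$, clipping does not increase the error. ∎

### A.3 Proof of Lemma 2

*Counting.* We claim that, given any $2n$ points, $\mathcal F$ splits into at most $e^{Cn\varepsilon}$ groups such that functions in the same group differ by at most $C/n$ at each point.

First consider a uniformly bounded family of networks of width $O(\sqrt n\,\varepsilon\log n)$ and depth $O(\log^2n)$. After padding, they share one architecture, for which (F2) gives $V\lesssim n\varepsilon^2\log^7n$. Group the networks by the outcomes of the $O(n^2)$ comparisons $f(z_i)>j/n$, where $j$ is an integer with $|j|\le Cn$. The logarithm of the number of groups is $O(n\varepsilon^2\log^8n)=O(n\varepsilon)$.

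By (7), this applies to the discriminators, the logits and the compositions $D(x,G(\eta,x))$. It also covers one-hot generators. Indeed, on a finite set, $\mathrm{Onehot}\circ g$ coincides with the network $\rho_\delta\circ(g-\tau(1,\dots,K)^\top)$ from (8), if first $\tau>0$ and then $\delta>0$ are small enough. Finally, $e^D-1$ is a Lipschitz function of the bounded value $D$, and $\ell_S$ is a Lipschitz function of the $K$ logits. This proves the claim.

*Symmetrization.* Adjoin $-\mathcal F$ to $\mathcal F$, so that the absolute value in $R$ can be dropped. Let the constant $b$ bound all these functions, and put $\psi(a,a')=a-a'-\theta a'^2$. For an independent copy $(Z_i')$ of $(Z_i)$, Jensen's inequality gives

$$
n\,\mathbb ER\le\mathbb E\sup_f\sum_{i=1}^n\psi\big(f(Z_i),f(Z_i')\big).
$$

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$, and call the resulting sum $T_f$. The swaps do not change the expectation on the right. Condition on the $2n$ points before swapping. Since $\psi$ is Lipschitz on $[-b,b]^2$, keeping one function from each group changes $\sup_fT_f$ by at most $C$.

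Let $t=\theta/\{4(1+b)^2\}$. On $[-b,b]^2$ we have $\psi(a,a')^2\le2(1+b)^2(a^2+a'^2)$ and $|t\psi|\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$
\frac{e^{t\psi(a,a')}+e^{t\psi(a',a)}}2\le1+\Big\{-\frac{t\theta}2+2t^2(1+b)^2\Big\}(a^2+a'^2)=1 .
$$

The swaps are independent, so $\mathbb E_{\rm swap}e^{tT_f}\le1$ for each $f$. Over the retained functions,

$$
\mathbb E_{\rm swap}\max_fT_f\le t^{-1}\log\sum_f\mathbb E_{\rm swap}e^{tT_f}\lesssim n\varepsilon .
$$

Therefore $\mathbb ER\lesssim\varepsilon+1/n\lesssim\varepsilon$. ∎

### A.4 Proof of Lemma 3

Choose $\theta\in(0,1]$ so that, for $|v|\le\max\{B_D,-\log c_0\}$,

$$
e^v-1-v\ge\theta\{v^2+(e^v-1)^2\},\tag{9}
$$

$$
ve^v-e^v+1\ge\theta\{v^2e^v+2(e^v-1)^2\}.\tag{10}
$$

Such a $\theta$ exists by compactness. Both left sides are positive for $v\ne0$ and asymptotic to $v^2/2$ at zero, while both expressions in braces are $O(v^2)$.

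*Proof of (4).* Put $v=-\ell_S$. Then $Pe^v=1$ and $P|e^v-1|=P\|S-S^\star\|_1$. By the definition of $R$ and (9),

$$
P_n\ell_S+R\ge P(-v-\theta v^2)=P(e^v-1-v-\theta v^2)\ge\theta P(e^v-1)^2\ge\theta\big(P\|S-S^\star\|_1\big)^2 .
$$

*Proof of (5).* For $D\in\mathcal D$, write $f=D(x,G(\eta,x))$ and $g=e^{D(x,y)}-1$. Then $A(G)=\sup_DP_n(f-g)$, and

$$
|P_n(f-g)-P(f-g)|\le\theta P(f^2+g^2)+2R.\tag{11}
$$

Since $D$ is bounded, replacing $G$ by $G^\star$ changes $P(f+\theta f^2)$ by at most $C\,P(G\ne G^\star)$. Moreover, $(X,G^\star(\eta,X))\sim(X,Y)$. Writing $D$ for $D(X,Y)$, we get

$$
P_n(f-g)\le P\big\{D+\theta D^2-(e^D-1)+\theta(e^D-1)^2\big\}+C\,P(G\ne G^\star)+2R .
$$

The expression in braces is nonpositive by (9). Taking the supremum over $D$ proves (5).

*Proof of (6).* By (11), every $D\in\mathcal D$ satisfies

$$
A(G)+2R\ge P(f-\theta f^2-g-\theta g^2).
$$

Fix $u\in\mathcal V$ and put $k_u=P|w_G-e^u|$. By bounded convergence, the inequality also holds for the function $D_u$ of Lemma 1(iii). Since $D_u$ vanishes for $y\notin\mathcal Y$, it reads

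$$
A(G)+2R\ge P\big\{w_G(D_u-\theta D_u^2)-(e^{D_u}-1)-\theta(e^{D_u}-1)^2\big\}.
$$

Replace $w_G$ by $e^u$, at a cost of at most $Ck_u$. Then replace $D_u$ by $u$, at a cost of at most $C\varepsilon$. By (10),

$$
A(G)+2R\ge\theta P(e^u-1)^2-C(\varepsilon+k_u).
$$

Finally, $k_u\le1+e^{B_D}$, so the triangle inequality gives

$$
\big(P|w_G-1|\big)^2\le2P(e^u-1)^2+2k_u^2\le2P(e^u-1)^2+Ck_u .
$$

Combining the last two displays and taking the infimum over $u\in\mathcal V$ proves (6). ∎
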